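# A scaling law for multiple state optimal design in hyperbolic problems with random high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of two isotropic materials, in a prescribed proportion, fills a bounded Lipschitz domain in dimension $d=2$ or $3$. It should carry $N$ initial displacements to $N$ target displacements in a fixed time. The data and the targets are independent Gaussian random waves with frequencies in $[\omega,\omega+b)$, where $(\log\omega)^2\le b\le\omega/4$ and $N\le\omega^d$.

For large $\omega$ we determine the expected global optimum up to powers of $\log\omega$: the best mean correlation between states and targets is $\min\{1,(\omega/(Nb))^{1/2}\}$. If $Nb\le\omega(\log\omega)^{-12}$, a single design reaches the targets with mean square error tending to zero. The nearly optimal relaxed designs are explicit, and no microstructure improves on them by more than a logarithmic factor.

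**AMS subject classifications:** 35B27, 35L05, 49J45, 60G15

**Key words:** optimal design, wave equation, homogenisation, multiple state equations, random waves, metric entropy

## 1. Introduction

Optimal design for the wave equation with time-independent coefficients can be relaxed by homogenisation, in the same way as its elliptic counterpart [13, 1, 17, 3]. On this basis Vrdoljak [20] derived necessary conditions of optimality and an optimality criteria method, for one or several state equations. Both are expressed through the matrix
$$\mathbf M=\operatorname{Sym}\int_0^T\sum_{j=1}^N\nabla u_j\otimes\nabla p_j\,dt,$$
formed from the states and the adjoint states. The case of low contrast is studied in [2], and space and time dependent designs in [10].

These problems are not convex, and the necessary conditions do not tell us how good the optimal design is. In particular, they leave open how many different vibrations one body can be designed to control. We answer this question for Gaussian random data of high frequency $\omega$ and bandwidth $b$, in two and three dimensions. For $(\log\omega)^2\le b\le\omega/4$, the answer is $N\approx\omega/b$, up to logarithms. Equivalently, the body can satisfy about one scalar requirement for each cell of wavelength size. Beyond this threshold, and up to $N=\omega^d$, the optimal correlation decays like $N^{-1/2}$. The precise statement is Theorem 1.

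Such a count of degrees of freedom is a classical heuristic of volume holography [6]. Our designs follow the recording rule of holography and of associative memories [7, 16]. In optics, Miller [12] obtained lower bounds on the thickness of a device by counting channels. Onodera et al. [15] derived a length scaling for programmable waveguides from coupled-mode theory, under the rotating wave approximation. We are not aware of earlier matching bounds for the wave equation itself.

Two difficulties have to be overcome. The bound on the performance must cover all measurable coefficients, although they form an infinite-dimensional set and the waves are very sensitive to them. For this we estimate the metric entropy of the set of all wave propagators (Section 3). The idea that eliminating fine scales leaves an almost local operator comes from numerical homogenisation [11]. In the construction, the pattern written into the material for one state scatters all the other states, and this multiple scattering must be controlled to all orders (Sections 4 and 5). Here we use matrix concentration, a tool that has also been applied to weakly disordered Schrödinger operators [4].

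Let $\Omega\subseteq\mathbf R^d$ be a bounded domain, $V=H^1_0(\Omega)$ and $H=L^2(\Omega)$. The $L^2$ norm and scalar product are written $\|\cdot\|$ and $(\cdot,\cdot)$. The set $\mathcal M_S(\alpha,\beta;\Omega)$, $0<\alpha<\beta$, consists of measurable symmetric matrix functions with eigenvalues in $[\alpha,\beta]$. For $\mathbf A$ in this set let $L_{\mathbf A}=-\operatorname{div}(\mathbf A\nabla\,\cdot)$, with the Dirichlet condition. The state equations are
$$\begin{cases}u_j''-\operatorname{div}(\mathbf A\nabla u_j)=0\\ u_j(0,\cdot)=u_j^0\in V\\ u_j'(0,\cdot)=0\end{cases}\qquad j=1,\dots,N.\tag{1}$$
Thus $u_j(t)=S_{\mathbf A}(t)u_j^0$, where $S_{\mathbf A}(t)=\cos(t\sqrt{L_{\mathbf A}})$ is a contraction on $H$.

## 2. Optimal design problem

Let $d\in\{2,3\}$, let $\Omega$ be Lipschitz, and fix $T>0$ and $0<\theta_0<1$. The set of classical designs is
$$\mathcal A=\Big\{(\chi\alpha+(1-\chi)\beta)\mathbf I:\ \chi\in L^\infty(\Omega;\{0,1\}),\ \int_\Omega\chi\,d\mathbf x=\theta_0|\Omega|\Big\}.$$
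For given targets $v_j$ we consider
$$J(\mathbf A)=-\frac1N\sum_{j=1}^N\int_\Omega u_j(T,\mathbf x)v_j(\mathbf x)\,d\mathbf x\longrightarrow\min,\qquad J^*=\inf_{\mathcal A}J.$$

Let $(\varphi_k)$ be a real orthonormal basis of Dirichlet eigenfunctions of $L_0=-\Delta$, with $L_0\varphi_k=\lambda_k^2\varphi_k$, $\lambda_k>0$. Throughout the paper
$$\ell=\log\omega,\qquad \ell^2\le b\le\frac\omega4,\qquad 1\le N\le\omega^d,\qquad\rho=\frac{Nb}\omega.\tag{2}$$
Let $\mathcal B=\{k:\omega\le\lambda_k<\omega+b\}$ and $D=\#\mathcal B$. The data are
$$u_j^0=D^{-1/2}\sum_{k\in\mathcal B}g_{jk}\varphi_k,\qquad v_j=D^{-1/2}\sum_{k\in\mathcal B}g'_{jk}\varphi_k,\tag{3}$$
where $g_{jk},g'_{jk}$ are independent standard Gaussian variables. The design is chosen after the data are known. Since $\mathbb E\|u_j^0\|^2=\mathbb E\|v_j\|^2=1$, we have $\mathbb EJ^*\ge-1$.

**Theorem 1.** *Let $\Omega\subseteq\mathbf R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, let $\alpha,\beta,\theta_0,T$ be fixed, and assume (2) and (3).*

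A. *If $\rho\le\ell^{-12}$, then as $\omega\to\infty$, uniformly in $N$ and $b$,*
$$\mathbb E\inf_{\mathbf A\in\mathcal A}\frac1N\sum_{j=1}^N\|u_j(T)-v_j\|^2\longrightarrow0\qquad\text{and}\qquad\mathbb EJ^*\longrightarrow-1.$$

B. *There are positive constants $c,C,\omega_0$, independent of $N$ and $b$, such that for $\omega\ge\omega_0$*
$$c\,\ell^{-6}\min\{1,\rho^{-1/2}\}\ \le\ -\mathbb EJ^*\ \le\ \min\{1,\,C\ell^{(d+2)/2}\rho^{-1/2}\}.\tag{4}$$
*The second inequality remains true if $J$ is minimised over the whole of $\mathcal M_S(\alpha,\beta;\Omega)$.*

The expected tracking error in part A is at least $1+2\mathbb EJ^*$. Hence, if $\rho\,\ell^{-d-2}\to\infty$, no design does asymptotically better than the zero displacement.

**Remark 1.** Replacing $u_j(T)$ by its average over $[T-\omega^{-4},T]$ gives an integral functional of the form considered in [20]. As $\|u_j'(t)\|\le C\omega\|u_j^0\|$, this changes $\mathbb EJ^*$ by $O(\omega^{-3})$. The statements about $\mathbb EJ^*$ therefore hold for that functional too.

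It is enough to construct relaxed designs. The set $\mathcal K(\theta_0)$ of effective coefficients contains $\gamma\mathbf I$ for all $\gamma$ in the Hashin–Shtrikman interval $[\gamma^-,\gamma^+]$, where $\gamma^-<\gamma^+$ [9, 13]. If $a$ is measurable with values in this interval, then $a\mathbf I$ is the $H$-limit of a sequence in $\mathcal A$ [1]. (The volume can be adjusted on sets of vanishing measure, which does not change the limit.) As $H$-convergence implies strong resolvent convergence, the propagators converge strongly on $H$. Therefore $a\mathbf I$ may be used as a competitor in both infima of Theorem 1. We fix $\gamma_0$ with $\gamma^-<\gamma_0<\gamma^+$.

We shall also use the following known results.

* *Weyl's law* [14]. In a bounded Lipschitz domain, $\#\{k:\lambda_k<\lambda\}=c_d|\Omega|\lambda^d+O(\lambda^{d-1}\log\lambda)$, where $(2\pi)^dc_d$ is the volume of the unit ball. By (2),
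$$D=(1+o(1))\,c_d|\Omega|\big((\omega+b)^d-\omega^d\big)\asymp b\,\omega^{d-1}.\tag{5}$$
* *Hypercontractivity* [8]. A polynomial $X$ of degree $q$ in Gaussian variables satisfies $(\mathbb E|X|^p)^{1/p}\le(p-1)^{q/2}(\mathbb EX^2)^{1/2}$ for $p\ge2$.
* *Dudley's inequality* [19]. A centred Gaussian process satisfies $\mathbb E\sup_{s,s'}|X_s-X_{s'}|\le C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number in the metric $(\mathbb E|X_s-X_{s'}|^2)^{1/2}$.
* *Sums of random matrices* [18, Theorem I]. Independent centred symmetric $q\times q$ matrices $K_i$, $q\ge2$, satisfy
$$\mathbb E\Big\|\sum_iK_i\Big\|^2\le C\log q\,\Big\|\sum_i\mathbb EK_i^2\Big\|+C(\log q)^2\,\mathbb E\max_i\|K_i\|^2.\tag{6}$$

Constants never depend on $\omega,b,N$, and $\omega$ is always taken large.

## 3. A bound valid for every design

The next result is deterministic. It holds for any bounded domain, in any dimension.

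**Theorem 2.** *For every $\kappa\ge2$, the set $\mathcal S=\{S_{\mathbf A}(t):\mathbf A\in\mathcal M_S(\alpha,\beta;\Omega),\ 0\le t\le T\}$ is a union of at most $\exp(C\kappa^d(\log\kappa)^{d+2})$ classes such that any $S,S'$ in the same class satisfy*
$$|((S-S')u,v)|\le C\kappa^{-2}\|\nabla u\|\,\|\nabla v\|,\qquad u,v\in V.\tag{7}$$
*The constant depends only on $\Omega,\alpha,\beta$ and $T$.*

**Proof.** Call an operator *negligible* if it satisfies the bound in (7). Changing $t$ by at most $\kappa^{-2}$ changes $S_{\mathbf A}(t)$ by a negligible operator. It is therefore enough to classify the coefficients so that $S_{\mathbf A}(t)-S_{\mathbf A'}(t)$ is negligible for every $t\in[0,T]$.

*Step 1: reduction to cell averages.* Put $R=\kappa^2(L_{\mathbf A}+\kappa^2)^{-1}$, so that $0\le R\le I$ and $\|\nabla R^{1/2}\|\le\kappa/\sqrt\alpha$. Let $\Omega_h$ be the union of the cubes of a grid of side $h=\sqrt\alpha/(3\kappa)$ that meet $\Omega$. There are at most $C\kappa^d$ of them. Extend functions, and the operator $R$, by zero to $L^2(\Omega_h)$. Let $P$ be the projection onto functions constant on the cubes, and $P^\perp=I-P$. By the Poincaré inequality,
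$$\|P^\perp u\|\le h\|\nabla u\|\quad(u\in V),\qquad\|P^\perp RP^\perp\|\le\tfrac18.\tag{8}$$

Let $F(r)=\cos(t\kappa\sqrt{1/r-1})$ on $[\frac12,1]$. Extend it continuously, so that it is affine on $[\frac14,\frac12]$ and on $[1,2]$, and vanishes outside $[\frac14,2]$. Then $|F|\le1$ and $\operatorname{Lip}F\le C\kappa^2$. The difference $S_{\mathbf A}(t)-F(R)$ is a function of $L_{\mathbf A}$ that is bounded by $2$ and vanishes on $[0,\kappa^2]$, so it is negligible.

The operator $F=F(R)$ satisfies $\|\nabla Fu\|\le\sqrt{\beta/\alpha}\,\|\nabla u\|$, and
$$((F-PFP)u,v)=(P^\perp Fu,P^\perp v)+(P^\perp u,P^\perp Fv)-(FP^\perp u,P^\perp v).$$
By (8), $F-PFP$ is negligible as well.

Convolution with the Poisson kernel of width $y$ changes the function $F$ by at most $C(y\operatorname{Lip}F)^{1/2}$. Taking $y=\kappa^{-6}$, we conclude that, up to a negligible operator, $S_{\mathbf A}(t)$ equals
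$$\frac1\pi\int_{1/4}^2F(r)\operatorname{Im}\big[P(R-r-iy)^{-1}P\big]\,dr.\tag{9}$$

*Step 2: elimination of fine scales.* For $z=r+iy$ with $r\ge\frac14$, the Schur complement formula and (8) give, on the range of $P$,
$$P(R-z)^{-1}P=\Big(\sum_{q\ge0}z^{-q}\Sigma_q-z\Big)^{-1},\qquad\Sigma_q=PR(P^\perp R)^qP.$$
The left-hand side has norm at most $\kappa^6$. By the resolvent identity, two operators (9) differ by $O(\kappa^{-2})$ in norm if the corresponding series differ by $O(\kappa^{-14})$. Since $\|z^{-q}\Sigma_q\|\le8\cdot2^{-q}$, it suffices to have
$$\|\Sigma_q-\Sigma_q'\|\le C\kappa^{-42}\qquad\text{for }q\le q_0=\lceil14\log_2\kappa\rceil.\tag{10}$$

*Step 3: locality.* We use the Combes–Thomas argument [5]. Let $|\nabla\phi|\le\kappa/\sqrt{2\beta}$. Testing the equation for $u=Rf$ on $e^{2\phi}u$ gives
$$\int_\Omega\mathbf A\nabla(e^\phi u)\cdot\nabla(e^\phi u)+(\kappa^2-\mathbf A\nabla\phi\cdot\nabla\phi)e^{2\phi}u^2\,d\mathbf x=\kappa^2\int_\Omega e^{2\phi}fu\,d\mathbf x.$$
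Hence $\|e^\phi Re^{-\phi}\|\le2$. The oscillation of $\phi$ on a cube is bounded, so $e^\phi Pe^{-\phi}$ and $e^\phi P^\perp e^{-\phi}$ are uniformly bounded too.

Write $\Sigma_q$ in the basis of normalised characteristic functions of the cubes, indexed by $a\in\mathbf Z^d$. Taking for $\phi$ a multiple of the distance from one cube, we obtain
$$|\Sigma_q(a,a')|\le C^{q+1}e^{-c|a-a'|}.$$
For $q\le q_0$ and $|a-a'|\ge C'\log\kappa$, this is at most $\kappa^{-42-d}$. There remain at most $C\kappa^d(\log\kappa)^{d+1}$ entries, all in $[-1,1]$. Round them to multiples of $\kappa^{-42-d}$, and put two coefficients in the same class if the rounded values agree. Within a class (10) holds, and the number of classes is as claimed. $\square$

**Proof of the second inequality in (4).** Condition on the initial data, and let $P_{\mathcal B}$ be the projection onto the span of $\varphi_k$, $k\in\mathcal B$. The process $X_S=N^{-1}\sum_j(Su_j^0,v_j)$, $S\in\mathcal S$, is centred Gaussian. Its variance is at most $\sigma^2$, and its metric is at most $\sigma\|P_{\mathcal B}(S-S')P_{\mathcal B}\|\le2\sigma$, where
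$$\sigma^2=\frac1{N^2D}\sum_j\|u_j^0\|^2.$$
Theorem 2 with $\kappa=C\omega r^{-1/2}$ shows that
$$\log\mathcal N(\sigma r)\le C\omega^dr^{-d/2}(\ell+\log(2/r))^{d+2},\qquad0<r\le2.$$
As $d\le3$, Dudley's integral converges, and the conditional expectation of $\sup|X_S|$ is at most $C\sigma\omega^{d/2}\ell^{(d+2)/2}$. Finally, $\mathbb E\sigma\le(ND)^{-1/2}$, and $ND\ge c\rho\,\omega^d$ by (5). $\square$

## 4. Eigenfunctions away from the boundary

Fix $0<\varepsilon<1$ and $\zeta\in C_c^\infty(\Omega;[0,1])$ with $\int\zeta\ge(1-\varepsilon)|\Omega|$. From now on, constants and $o(1)$ terms may depend on $\varepsilon$ and $\zeta$, unless we say otherwise.

Let $r_0=\frac12\operatorname{dist}(\operatorname{supp}\zeta,\partial\Omega)$. Choose a strictly positive even Schwartz function $\psi$ with $\int\psi=1$ and $\operatorname{supp}\hat\psi\subseteq[-r_0,r_0]$. Put $h_\mu(\lambda)=\psi(\lambda-\mu)+\psi(\lambda+\mu)$. The operator $h_\mu(\sqrt{L_0})$ is an integral of $\cos(t\sqrt{L_0})$ over $|t|\le r_0$. By the finite speed of propagation, every distribution $f$ supported in $\operatorname{supp}\zeta$ satisfies
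$$\sum_kh_\mu(\lambda_k)|\langle f,\varphi_k\rangle|^2=(2\pi)^{-d}\int_{\mathbf R^d}h_\mu(|\xi|)|\hat f(\xi)|^2\,d\xi.\tag{11}$$

**Lemma 1.** *We have*
$$\frac1{D\omega^2}\sum_{k\in\mathcal B}\int_\Omega(1-\zeta)|\nabla\varphi_k|^2\,d\mathbf x\le2\varepsilon+o(1).$$

**Proof.** Take $f=\delta_{\mathbf x}$, $\mathbf x\in\operatorname{supp}\zeta$, in (11). This gives $\sum_{|\lambda_k-\mu|\le1}\varphi_k(\mathbf x)^2\le C(1+\mu)^{d-1}$ for all $\mu\ge0$.

Next integrate (11) over $\omega+\sqrt b\le\mu\le\omega+b-\sqrt b$. By (5), the right-hand side becomes $(1+o(1))D/|\Omega|$. On the left, the weight of $\varphi_k(\mathbf x)^2$ is at most $1$ and decays rapidly outside the band. By the first estimate, the terms with $k\notin\mathcal B$ contribute $O(\omega^{d-1})=o(D)$. Hence
$$\sum_{k\in\mathcal B}\varphi_k(\mathbf x)^2\ge(1-o(1))\frac D{|\Omega|},\qquad\text{and so}\qquad\frac1D\sum_{k\in\mathcal B}\int(1-\zeta)\varphi_k^2\le\varepsilon+o(1).$$
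It remains to use $\lambda_k^2\le2\omega^2$ and the identity
$$\int(1-\zeta)|\nabla\varphi_k|^2=\lambda_k^2\int(1-\zeta)\varphi_k^2-\frac12\int\varphi_k^2\,\Delta\zeta.\qquad\square$$

The next lemma says that only a small part of a product of waves is resonant with a given frequency. It is the source of the threshold $Nb\approx\omega$ in the construction.

**Lemma 2.** *Let $\mu\in[\omega,\frac54\omega]$ and $r\in[\frac12\omega,\frac32\omega]$, and let $f\in H$ vanish outside $\operatorname{supp}\zeta$. For any first order partial derivatives $\partial,\partial',\partial''$,*
$$\sum_{|\lambda_a-\mu|\le1}\ \sum_{|\lambda_{a'}-\mu|\le1}\ \sum_{|\lambda_k-r|\le1}\Big|\int_\Omega f\,\partial\varphi_a\,\partial'\varphi_{a'}\,\partial''\varphi_k\,d\mathbf x\Big|^2\le C\ell\,\omega^{2d+3}\|f\|^2.$$

**Proof.** Let $W_\mu(\xi)=|\xi|^2h_\mu(|\xi|)$. If a complex $g\in L^2$ vanishes outside $\operatorname{supp}\zeta$, then (11) applied to $\partial g$ gives
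$$\sum_{|\lambda_a-\mu|\le1}\Big|\int g\,\partial\varphi_a\Big|^2\le C\int W_\mu(\xi)\Big|\int g\,e^{-i\xi\cdot\mathbf x}d\mathbf x\Big|^2d\xi.$$
Applying this successively to the three sums, we bound the left-hand side of the claim by $C\int U|\hat f|^2$, where $U=W_\mu*W_\mu*W_r$. We show that $U(\xi)\le C\ell\,\omega^{2d+3}$ for all $\xi$.

Suppose first that $|\xi|\ge\omega/8$. The mean of $e^{i\xi\cdot\mathbf x}$ over the directions of either variable is $O((1+|\xi||\mathbf x|)^{-(d-1)/2})$. The inverse Fourier transforms of $W_\mu$ and $W_r$ are radial and supported in $|\mathbf x|\le r_0$. By the preceding estimate, they are bounded by $C\omega^{d+1}(1+\omega|\mathbf x|)^{-(d-1)/2}$. Transforming their product and using the spherical mean once more, we get
$$U(\xi)\le C\omega^{3d+3}\int_{|\mathbf x|\le r_0}(1+\omega|\mathbf x|)^{-2(d-1)}d\mathbf x\le C\ell\,\omega^{2d+3}.$$

Now let $|\xi|<\omega/8$. With an error $O(1)$, we may restrict $W_\mu$ and $W_r$ to points within distance $\sqrt\omega$ of the spheres of radii $\mu$ and $r$. Then $W_\mu*W_\mu$ is needed only at points $y$ with $\frac14\omega\le|y|\le\frac74\omega$. For such $y$, and $\eta$ in the domain of integration, the angle between $\eta$ and $y-\eta$ stays away from $0$ and $\pi$. The map $\eta\mapsto(|\eta|,|y-\eta|)$ therefore has Jacobian bounded from below, and its fibres have $(d-2)$-dimensional measure $O(\omega^{d-2})$. The coarea formula gives $(W_\mu*W_\mu)(y)\le C\omega^{d+2}$. Since $\int W_r\le C\omega^{d+1}$, the bound follows. $\square$

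## 5. Designs with prescribed approximate eigenfunctions

We now construct a coefficient for which many given random waves are approximate eigenfunctions, with frequencies that can be shifted independently.

Divide $[\omega,\omega+b)$ into $m=\lceil b\ell\rceil$ half-open windows of equal length, which is at most $1/\ell$. Let $\mu_w$ be the left endpoint of the $w$-th window, and $P_w$ the corresponding spectral projection of $\sqrt{L_0}$. Put
$$x_j^\pm=\frac{u_j^0\pm v_j}{\sqrt2},\qquad e_i=\sqrt m\,P_wx_j^\pm\quad\text{for }i=(j,w,\pm).$$
These $n=2Nm$ Gaussian functions $e_i$ are independent. The covariance of $e_i$ is $(m/D)P_w$, and by (5)
$$m/D\le C\ell\,\omega^{1-d}.\tag{12}$$
With $w$ always denoting the window of $i$, define
$$Y_i=\frac{\nabla e_i}\omega,\qquad\boldsymbol\Gamma_w(\mathbf x)=\mathbb E\,Y_i(\mathbf x)\otimes Y_i(\mathbf x),\qquad\mathbf Q_w=(\boldsymbol\Gamma_w+\varepsilon\mathbf I)^{-1},$$
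$$a_w=\mathbb E\|e_i\|^2,\qquad\varepsilon_w=\mathbb E\|(\mathbf I-\zeta\boldsymbol\Gamma_w\mathbf Q_w)Y_i\|^2\le2a_w.$$
We have $\mathbf I-\zeta\boldsymbol\Gamma_w\mathbf Q_w=(1-\zeta)\mathbf I+\zeta\varepsilon\mathbf Q_w$, and $\mathbb E|\varepsilon\mathbf Q_wY_i|^2=\varepsilon^2\operatorname{tr}(\mathbf Q_w^2\boldsymbol\Gamma_w)\le d\varepsilon/4$. Together with Lemma 1, this gives
$$\frac1m\sum_wa_w=1,\qquad\frac1m\sum_w\varepsilon_w\le(4+d|\Omega|)\varepsilon+o(1).\tag{13}$$

Take deterministic numbers $c_i$ such that, for some $\bar c>0$ and a fixed $C_0$,
$$|c_i|\le\bar c\le C_0,\qquad\rho\,\bar c^{\,2}\le C_0^2\ell^{-12}.\tag{14}$$
Constants may depend on $C_0$. In particular,
$$n\bar c^{\,2}\le C\omega\ell^{-11}.\tag{15}$$
Define the smooth random functions
$$B_i=\frac{c_i}\omega\,\zeta\,\big(\mathbf Q_wY_i\cdot Y_i-\operatorname{tr}(\mathbf Q_w\boldsymbol\Gamma_w)\big),\qquad B=\sum_iB_i.\tag{16}$$
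The $B_i$ are independent and centred, and $\mathbb EB_i(\mathbf x)^2\le2d\,\bar c^{\,2}\omega^{-2}$.

Let $\tilde B=B$ if $\|B\|_\infty\le\omega^{-1/2}$, and $\tilde B=0$ otherwise. Our designs are
$$\mathbf A=\gamma(1+\tilde B)\mathbf I,\qquad\gamma=\gamma_0+o(1),$$
which are admissible competitors by Section 2. Writing $L=-\operatorname{div}((1+\tilde B)\nabla\,\cdot)$, we have
$$S_{\mathbf A}(T)=\cos(t_*\sqrt L),\qquad t_*=\sqrt\gamma\,T.$$
Note that $L$ does not change when any $e_i$ is replaced by $-e_i$.

**Lemma 3.** *There is an event $\mathcal E$, of probability at least $1-\omega^{-4}$, on which*
$$\max_i\|B_i\|_\infty\le C\bar c\,\ell/\omega,\qquad\|B\|_\infty\le C\ell^{-4}\omega^{-1/2}.$$
*Moreover, $\mathbb E\max_i\|B_i\|_\infty^2\le C(\bar c\,\ell/\omega)^2$.*

**Proof.** Let $\Xi$ be the largest of the supremum norms of the functions $\omega B_i/\bar c$ and $\omega B/(\bar c\sqrt n)$, and let $p=\lceil\ell\rceil$. By hypercontractivity, the value of each of these functions at a point has $L^p(\mathbb P)$ norm at most $Cp$.

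By interior regularity, the $\varphi_k$, $k\in\mathcal B$, and their first two derivatives are bounded on $\operatorname{supp}\zeta$ by a power of $\omega$. Hence the Lipschitz constants of our functions are at most $\omega^C(1+\sum g_{jk}^2+\sum g_{jk}'^{\,2})$. By (2), the $L^p(\mathbb P)$ norm of this quantity is at most a fixed power of $\omega$.

Up to an error of $L^p(\mathbb P)$ norm at most $1$, we can thus replace $\Xi$ by a maximum of $\omega^{C'}$ point values. Therefore $(\mathbb E\,\Xi^p)^{1/p}\le1+C\omega^{C'/p}p\le C\ell$. Markov's inequality and (15) finish the proof. $\square$

For a deterministic $\nu\in[0.9\,\omega,1.3\,\omega]$ put
$$\tau=\ell^4,\qquad G=(|L_0-\nu^2|+\tau\omega)^{-1/2}.$$
The operator $G$ is an isomorphism from $H$ onto $V$, and from $V'$ onto $H$, and $G\operatorname{div}=-(\nabla G)^*$. Let $\Pi$ be the spectral projection of $\sqrt{L_0}$ for $[\frac12\omega,\frac32\omega]$. From the eigenvalues we read off
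$$\|G\|^2\le\frac1{\tau\omega},\qquad\|\nabla G\|^2\le\frac{3\omega}\tau,\qquad\|\nabla G(I-\Pi)\|\le C.\tag{17}$$

**Lemma 4.** *For every deterministic $F\in L^2(\Omega;\mathbf R^d)$,*
$$\mathbb E\|G\operatorname{div}(B_iF)\|^2\le C\bar c^{\,2}\ell^4\omega^{-2}\|F\|^2.$$

**Proof.** By (17), the component in the range of $I-\Pi$ contributes at most $C\,\mathbb E\|B_iF\|^2\le C\bar c^{\,2}\omega^{-2}\|F\|^2$.

For the other component, write $e_i=(m/D)^{1/2}\sum_ag_a\varphi_a$, with $a$ ranging over the window and $g_a$ independent standard Gaussian variables. Then
$$B_i=\frac{c_im}{D\omega^3}\sum_{a,a'}(g_ag_{a'}-\delta_{aa'})\,\zeta\,\mathbf Q_w\nabla\varphi_a\cdot\nabla\varphi_{a'},$$
and so
$$\mathbb E\Big|\int B_iF\cdot\nabla\varphi_k\Big|^2=2\Big(\frac{c_im}{D\omega^3}\Big)^2\sum_{a,a'}\Big|\int\zeta\,(\mathbf Q_w\nabla\varphi_a\cdot\nabla\varphi_{a'})\,F\cdot\nabla\varphi_k\Big|^2.$$
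We apply Lemma 2 to the products of $\zeta$, an entry of $\mathbf Q_w$ and a component of $F$. By (12), the sum of these expectations over $|\lambda_k-r|\le1$ is at most $C\bar c^{\,2}\ell^3\omega^{-1}\|F\|^2$. For such $k$, the eigenvalue of $G^2$ is at most $C\omega^{-1}(1+|r-\nu|)^{-1}$. The sum of the latter bound over the integers $r\in[\frac12\omega,\frac32\omega]$ is at most $C\ell/\omega$, which proves the claim. $\square$

**Lemma 5.** *The operator $K=(\nabla G)^*B\,\nabla G$ satisfies $\mathbb P(\|K\|>\frac14)\le C\ell^{-4}$.*

**Proof.** On $\mathcal E$, (17) gives $\|K-\Pi K\Pi\|\le C(\omega/\tau)^{1/2}\|B\|_\infty\le\frac18$. Furthermore, $\Pi K\Pi$ is the sum of the independent centred symmetric matrices $K_i=\Pi(\nabla G)^*B_i\nabla G\,\Pi$, of size at most $C\omega^d$. Lemma 4 with $F=\nabla G\,\Pi f$, together with (15) and (17), gives
$$\Big\|\sum_i\mathbb EK_i^2\Big\|\le C\,\frac{n\bar c^{\,2}\ell^4}{\omega\tau}\le C\ell^{-11}.$$
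By Lemma 3 and (17), $\mathbb E\max_i\|K_i\|^2\le C(\ell/\tau)^2=C\ell^{-6}$. Hence (6) yields $\mathbb E\|\Pi K\Pi\|^2\le C\ell^{-4}$, and we conclude by Markov's inequality. $\square$

Let
$$\nu_i=\mu_w(1+2c_i/\omega)^{1/2}=\mu_w+O(\bar c),\qquad\Phi_\nu(s)=\min\{1,|s-\nu|\}\,(1+s/\omega).$$
The next lemma shows that $e_i$ vibrates in the new medium with frequency close to $\nu_i$.

**Lemma 6.** *Under (14), with an absolute constant $C_*$,*
$$\mathbb E\|\Phi_{\nu_i}(\sqrt L)e_i\|^2\le C_*c_i^2\varepsilon_w+C\ell^{-2}a_w.$$

**Proof.** Take $\nu=\nu_i$ in the definition of $G$. We always have $\|\Phi_\nu(\sqrt L)e_i\|\le C\|e_i\|$, and $\mathbb E\|e_i\|^4\le3a_w^2$. By Lemmas 3 and 5 and the Cauchy–Schwarz inequality, the complement of the event $\mathcal E\cap\{\|K\|\le\frac14\}$ contributes at most $C\ell^{-2}a_w$.

On this event $\tilde B=B$. With $z=\nu^2+i\tau\omega$ we have
$$G(L-z)G=(L_0-z)G^2+K.$$
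The first operator on the right is diagonal, with entries of modulus at least $2^{-1/2}$. The sum therefore has an inverse $Z$ with $\|Z\|\le3$, and $(L-z)^{-1}=GZG$.

By considering separately the cases $|s^2-\nu^2|\le\tau\omega$ and $|s^2-\nu^2|>\tau\omega$, one checks that
$$\min\{1,|s-\nu|\}\le2\tau\,\frac{|s^2-\nu^2|}{|s^2-z|},\qquad s\ge0.$$
Put $r=-\operatorname{div}((1+B)\nabla e_i)-\nu^2e_i$. The spectral theorem and (17) now give, with an absolute constant $C_1$,
$$\|\Phi_\nu(\sqrt L)e_i\|^2\le4\tau^2\big\|(I+\omega^{-1}\sqrt L)\,GZGr\big\|^2\le C_1\frac\tau\omega\|Gr\|^2.\tag{18}$$
We estimate the expectation of the right-hand side over the whole probability space.

The identity $(g_ag_{a'}-\delta_{aa'})g_k=\ :\!g_ag_{a'}g_k\!:+\,\delta_{ak}g_{a'}+\delta_{a'k}g_a$, where the colons denote the Wick product, shows that
$$B_i\nabla e_i=2c_i\zeta\boldsymbol\Gamma_w\mathbf Q_wY_i+F_i,$$
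with $F_i$ in the third Wiener chaos. Since $-\operatorname{div}Y_i=L_0e_i/\omega$, the definition of $\nu_i$ gives $r=r_1+r_2+r_3+r_4$, where
$$r_1=\Big(1+\frac{2c_i}\omega\Big)(L_0-\mu_w^2)e_i,\qquad r_2=2c_i\operatorname{div}\big((\mathbf I-\zeta\boldsymbol\Gamma_w\mathbf Q_w)Y_i\big),$$
$$r_3=-\operatorname{div}F_i,\qquad r_4=-\sum_{i'\ne i}\operatorname{div}(B_{i'}\nabla e_i).$$
The window has length at most $1/\ell$, so $\|r_1\|\le C\omega\ell^{-1}\|e_i\|$. By (17),
$$\frac\tau\omega\,\mathbb E\|Gr_1\|^2\le C\ell^{-2}a_w,\qquad\frac\tau\omega\,\mathbb E\|Gr_2\|^2\le12c_i^2\varepsilon_w.$$

For $r_3$, consider a real array $t_{aa'k}$ that is symmetric in $a,a'$. The sum $\sum t_{aa'k}:\!g_ag_{a'}g_k\!:$ has second moment at most $6\sum t_{aa'k}^2$. If $\tilde g$ is an independent copy of $g$, the sum $\sum t_{aa'k}(g_ag_{a'}-\delta_{aa'})\tilde g_k$ has second moment $2\sum t_{aa'k}^2$. Applying this to each coordinate of $Gr_3$, we obtain
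$$\mathbb E\|Gr_3\|^2\le3\,\mathbb E\|G\operatorname{div}(B_i\nabla\tilde e_i)\|^2,$$
where $\tilde e_i$ is an independent copy of $e_i$.

Conditionally on $e_i$, the terms of $r_4$ are independent and centred. Thus Lemma 4 applies to both $r_3$ and $r_4$, and by (15)
$$\frac\tau\omega\,\mathbb E\big(\|Gr_3\|^2+\|Gr_4\|^2\big)\le C\,\frac\tau\omega\,n\bar c^{\,2}\ell^4\omega^{-2}\,\mathbb E\|\nabla e_i\|^2\le C\ell^{-3}a_w.$$
Inserting these estimates into (18) proves the lemma. $\square$

## 6. Reaching the targets

**Proof of Theorem 1.A.** Take $\gamma=\gamma_0$ and $S=\cos(t_*\sqrt L)$. For $i=(j,w,\pm)$ choose $c_i$ so that
$$\nu_i\in[\mu_w,\mu_w+2\pi/t_*],\qquad\cos(t_*\nu_i)=\pm1.$$
Then $|c_i|\le C_0$, with $C_0$ depending only on $t_*$. Since $\rho\le\ell^{-12}$, condition (14) holds with $\bar c=C_0$. We have
$$u_j(T)-v_j=\frac{(S-I)x_j^++(S+I)x_j^-}{\sqrt2},\qquad x_j^\pm=\frac1{\sqrt m}\sum_we_{(j,w,\pm)}.$$
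Changing the sign of one $e_i$ preserves both $S$ and the joint law. In $\mathbb E\|(S\mp I)x_j^\pm\|^2$, the cross terms between different windows therefore vanish.

Moreover, $|\cos(t_*s)\mp1|\le\max\{2,t_*\}\,\Phi_{\nu_i}(s)$. Lemma 6 and (13) give
$$\mathbb E\,\frac1N\sum_j\|u_j(T)-v_j\|^2\le\frac{\max\{2,t_*\}^2}{Nm}\sum_i\mathbb E\|\Phi_{\nu_i}(\sqrt L)e_i\|^2\le C_2\varepsilon+o(1),$$
where $C_2$ depends only on $t_*$, $d$ and $|\Omega|$. Letting $\omega\to\infty$ and then $\varepsilon\to0$ proves the first assertion. The second follows from
$$-J(\mathbf A)=\frac1N\sum_j\big(\|v_j\|^2+(u_j(T)-v_j,v_j)\big)$$
and the Cauchy–Schwarz inequality. $\square$

## 7. Many state equations

Above the threshold, serving some of the states perfectly and ignoring the others would give a correlation of about $1/\rho$. It is better to serve all of them weakly. The gain is then smaller than the error bound of Lemma 6, so we extract it by comparing two designs.

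**Proof of the first inequality in (4).** Put
$$\bar c=\ell^{-6}\min\{1,\rho^{-1/2}\},\qquad q_w=\int_\Omega\zeta\operatorname{tr}(\mathbf Q_w\boldsymbol\Gamma_w^2)\,d\mathbf x\ge0.$$
We have $\mathbf Q_w\boldsymbol\Gamma_w^2\ge\boldsymbol\Gamma_w-\varepsilon\mathbf I$ and $m^{-1}\sum_w\int\operatorname{tr}\boldsymbol\Gamma_w\ge1$. By Lemma 1, we can fix $\varepsilon$ so small that $m^{-1}\sum_wq_w\ge\frac12$ for large $\omega$.

For each $w$, the mean of $|\sin(t\mu_w)|$ over $t\in[\sqrt{\gamma_0}\,T,\sqrt{\gamma_0}\,T+\pi/\omega]$ exceeds $\frac12$. We can therefore choose a deterministic $t_*$ in this interval such that
$$\frac1m\sum_wq_w|\sin(t_*\mu_w)|\ge\frac14.\tag{19}$$
Set $\gamma=(t_*/T)^2$, $S=\cos(t_*\sqrt L)$, and
$$c_{(j,w,\pm)}=\pm c_w,\qquad c_w=-\bar c\,\operatorname{sgn}\sin(t_*\mu_w).$$
Then (14) holds with $C_0=1$.

Fix $j$ and $w$, and write $\mu=\mu_w$. The functions $e=\sqrt m\,P_wu_j^0$ and $\check e=\sqrt m\,P_wv_j$ are independent. With $Y=\nabla e/\omega$ and $\check Y=\nabla\check e/\omega$, their contribution to (16) is
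$$B_*=B_{(j,w,+)}+B_{(j,w,-)}=\frac{2c_w}\omega\,\zeta\,\mathbf Q_wY\cdot\check Y.\tag{20}$$
Let $\check L$ be defined as $L$, but with these two coefficients $c_i$ replaced by zero. It is independent of $(e,\check e)$, so $\mathbb E(\cos(t_*\sqrt{\check L})e,\check e)=0$. Hence $\mathbb E(Se,\check e)=\mathbb EX$, where
$$X=\big((\cos(t_*\sqrt L)-\cos(t_*\sqrt{\check L}))e,\check e\big).$$
On $\mathcal E$ neither coefficient is truncated, and Duhamel's formula gives
$$X=-\int_0^{t_*}\!\!\int_\Omega B_*\nabla u\cdot\nabla p\,d\mathbf x\,dt,\qquad u(t)=\cos(t\sqrt L)e,\quad p(t)=\frac{\sin((t_*-t)\sqrt{\check L})}{\sqrt{\check L}}\,\check e.\tag{21}$$

Define $R_1$ and $R_2$ by
$$\nabla u=\omega\big(\cos(t\mu)Y+R_1\big),\qquad\nabla p=\frac\omega\mu\big(\sin((t_*-t)\mu)\check Y+R_2\big).$$
For $0\le t\le t_*$ and $s\ge0$,
$$\frac s\omega|\cos(ts)-\cos(t\mu)|+\Big|\sin(ts)-\frac s\mu\sin(t\mu)\Big|\le C\Phi_\mu(s).$$
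Hence $\|R_1(t)\|\le C\|\Phi_\mu(\sqrt L)e\|$ and $\|R_2(t)\|\le C\|\Phi_\mu(\sqrt{\check L})\check e\|$.

The functions $e$ and $\check e$ are $(e_{(j,w,+)}\pm e_{(j,w,-)})/\sqrt2$. Also, $\Phi_\mu(s)\le\Phi_{\nu_i}(s)+C\bar c\,(1+s/\omega)$, with $\bar c\le\ell^{-6}$. Lemma 6, applied to both $L$ and $\check L$, therefore yields
$$\mathbb E\|R_1(t)\|^2+\mathbb E\|R_2(t)\|^2\le C\ell^{-2}a_w.\tag{22}$$

Let $X_0$ be the expression in (21) with $R_1$ and $R_2$ omitted, defined on the whole probability space. Since
$$\int_0^{t_*}\cos(t\mu)\sin((t_*-t)\mu)\,dt=\frac{t_*}2\sin(t_*\mu),\qquad\mathbb E\,(\mathbf Q_wY\cdot\check Y)(Y\cdot\check Y)=\operatorname{tr}(\mathbf Q_w\boldsymbol\Gamma_w^2),$$
we find
$$\mathbb EX_0=\bar c\,t_*\frac\omega\mu\,|\sin(t_*\mu)|\,q_w.\tag{23}$$

The difference $X-X_0$ has three parts.

1. *Terms linear in $R_1$ or $R_2$, on $\mathcal E$.* Hypercontractivity at each point gives $\mathbb E\|B_*Y\|^2+\mathbb E\|B_*\check Y\|^2\le C\bar c^{\,2}\omega^{-2}a_w$. By (22), these terms contribute at most $C\bar c\,\ell^{-1}a_w$ to $\mathbb E|X-X_0|$.
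2. *The term with $R_1\cdot R_2$, on $\mathcal E$.* There $\|B_*\|_\infty\le C\bar c\,\ell/\omega$. By (22), the contribution is again at most $C\bar c\,\ell^{-1}a_w$.
3. *The complement of $\mathcal E$.* We have $|X|\le2\|e\|\|\check e\|$, so $\mathbb EX^2\le4a_w^2$. Minkowski's inequality and hypercontractivity give $\mathbb EX_0^2\le Ca_w^2$. The contribution is thus at most $C\omega^{-2}a_w$. This is at most $C\bar c\,\ell^{-1}a_w$, because $\rho\le\omega^3$.

From (23) and $\omega/\mu\ge\frac45$ we obtain
$$\mathbb E(Se,\check e)\ge\bar c\,\Big(\frac45\,t_*\,q_w|\sin(t_*\mu_w)|-C\ell^{-1}a_w\Big).$$
By the sign symmetry used in Section 6, the cross terms between different windows in $\mathbb E(Su_j^0,v_j)$ vanish. Thus $-\mathbb EJ(\mathbf A)$ is the average of $\mathbb E(Se,\check e)$ over $j$ and $w$. By (13) and (19),
$$-\mathbb EJ^*\ge-\mathbb EJ(\mathbf A)\ge\bar c\,\Big(\frac{t_*}5-\frac C\ell\Big),$$
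which completes the proof of Theorem 1. $\square$

**Remark 2.** If $R_1$ and $R_2$ are omitted, $\operatorname{Sym}\int\nabla u\otimes\nabla p\,dt$ is a scalar multiple of $\operatorname{Sym}(Y\otimes\check Y)$. So (20) is a weighted trace of the leading part of the matrix $\mathbf M$ of [20], computed window by window for the homogeneous design. For the data (3), this one correction achieves the expected global optimum up to a logarithmic factor. We make no claim about the convergence of the iteration in [20].

The powers of the logarithm in Theorem 1 have not been optimised, and the transition is located only within the range $\ell^{-12}\lesssim\rho\lesssim\ell^{d+2}$. Some restriction on the data is unavoidable in part A: for small $T$, a localised wave cannot reach a distant target.
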